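\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}
\def\one{\mathbf{1}}

\begin{document}
\title{Rainbow Differential Privacy for Shortlists and Rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In rainbow differential privacy, each dataset ranks $q$ colors and a mechanism releases one of them. Once a valid homogeneous boundary condition is fixed, one $\epsilon$-differentially private mechanism is known to dominate all others. We ask what remains of this when several colors are released. The outputs are then only partially ordered, and a mechanism that dominates every $\epsilon$-private competitor may need a larger privacy budget. We determine this budget up to constants, on every connected rainbow graph, for $\epsilon\le1$ and boundary conditions within a constant factor of uniform. On graphs of depth at least $1/\epsilon$, it is $\Theta(\epsilon\log k)$ for an unordered set of $k\le q/2$ colors, $\Theta(\epsilon\log^2k)$ for a ranked list of $k$ colors, and $\Theta(\epsilon\log^2q)$ for the whole rainbow. These are cases of one formula, which covers all tiered lists and all depths. The domination is exact: it holds at every dataset and for every monotone utility, with no additive error.
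\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{dmns} requires a mechanism to behave similarly on neighboring datasets. Which private mechanism is best usually depends on how utility is measured. A single mechanism can serve a large class of users for a counting query \cite{grs}, but such universal optimality is rare \cite{bn}.

Rainbow DP is one setting where it does occur. Datasets are the vertices of a graph, each dataset ranks the possible outputs (colors), and the mechanism is prescribed at the datasets where the ranking changes. After work on two colors \cite{binary} and three colors \cite{rainbow}, Gu et al.\ \cite{grdp} treated any number of colors. They showed that if the prescribed distributions depend only on the ranking, then one $\epsilon$-DP extension dominates all others. Their argument needs the outputs to be totally ordered: the sets of good outputs are nested, so their probabilities can all be maximized at once.

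A dataset in this framework holds a complete ranking, yet the mechanism reports a single color. It is natural to ask for a shortlist, a ranked list, or the rainbow itself. A rainbow orders such outputs only partially. For example, it does not say whether its first and fourth colors form a better pair than its second and third. This leads to our question: \emph{how much extra privacy budget does one mechanism need in order to dominate all $\epsilon$-DP mechanisms with such outputs?}

Private top-$k$ selection and private ranking have been studied for specific accuracy criteria \cite{bu,joint,agkm,ccw}. We know of no earlier result that compares one mechanism with all private mechanisms for all monotone utilities of a set or a ranking.

\subsection{Main Contributions}
Theorem~\ref{thm:main} answers the question up to constants for boundary conditions within a constant factor of uniform. If some dataset lies at distance at least $1/\epsilon$ from the boundary, the answer is as follows.
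\begin{center}
\begin{tabular}{ll}
Output & Budget needed to dominate all $\epsilon$-DP extensions\\ \hline
one color & $\epsilon$ \quad \cite{grdp}\\
a set of $k$ colors, $2\le k\le q/2$ & $\Theta(\epsilon\log k)$\\
a ranked list of $k\ge2$ colors & $\Theta(\epsilon\log^2k)$\\
the whole rainbow & $\Theta(\epsilon\log^2q)$
\end{tabular}
\end{center}
So the overhead is unbounded, but it is exponentially smaller than the factor $k$ that composition charges for $k$ separate releases. It does not grow with the number of colors when $k$ is fixed. On shallow graphs it drops to its square root. Some restriction on the boundary condition is necessary, as Example~\ref{eg} shows.

For full rankings, the partial order is the strong Bruhat order. The closest mathematical result is due to Christo and Michelen \cite{cm}, who proved that two random permutations are comparable in this order with probability $\exp(-\Theta(\log^2q))$. Our $\log^2$ comes from the same multiscale fluctuations as theirs, and Lemma~\ref{lem:join} extends their lower bound to many permutations and to partial rankings. Such estimates do not by themselves give a dominant mechanism. We must also handle events of arbitrarily small probability, and datasets so close to the boundary that the mechanism has barely moved.

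\subsection{Organization of the Paper}
Section~\ref{sec:setting} gives the definitions. Section~\ref{sec:main} states the main theorem and reduces its upper bound to the construction of certain distributions, which we call lifts. Section~\ref{sec:lifts} constructs them, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:disc} discusses the hypotheses and open problems.

\subsection{Notation}
We write $[a:b]=\{a,\dots,b\}$, $[q]=[1:q]$, and $S_q$ for the permutations of $[q]$. Inequalities between measures are pointwise, and $\mu(g)$ is the mean of a function $g$ under $\mu$. The \emph{odds} of an event of probability $s$ are $s/(1-s)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and a subscript $\Lambda$ allows dependence on $\Lambda$. On a cube $\{0,1\}^E$, $\Var_F$ is the variance over uniform coordinates in $F$, with the other coordinates held fixed.

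\section{Rainbow Differential Privacy with Several Colors}\label{sec:setting}
The first definition follows \cite{grdp}.

\begin{definition}
A \emph{rainbow graph} is a finite graph $(\cD,\sim)$ of datasets with a map $f$ that assigns to each dataset a rainbow, that is, a total order on $q\ge2$ colors. We assume that the graph is connected and that $f$ is not constant. Let $B^\rho=f^{-1}(\rho)$, and let $\partial B^\rho$ consist of the datasets in $B^\rho$ with a neighbor outside it. Let $t(d)$ be the distance from $d$ to $\partial B^{f(d)}$. The \emph{depth} of the graph is $n=\max_dt(d)$.
\end{definition}

When one rainbow is under discussion, we name the colors $1,\dots,q$ from best to worst. A permutation $\pi\in S_q$ places color $\pi(r)$ in slot $r$.

\begin{definition}
A \emph{format} is a nonempty set $K\subseteq[q-1]$. Its output space $\cV_K$ consists of the chains of sets $(\pi([i]))_{i\in K}$ for $\pi\in S_q$. Put
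\[
H_\pi(i,j)=|\pi([i])\cap[j]|,
\]
the number of the $j$ best colors that appear in the first $i$ slots. We order $\cV_K$ by writing $\pi\succeq\pi'$ if $H_\pi\ge H_{\pi'}$ on $K\times[q-1]$. An \emph{up-set} is a set of outputs that is closed upward in this order.
\end{definition}

An output is thus a list divided into tiers, with no order inside a tier. The formats $\{1\}$, $\{k\}$, $[k]$ and $[q-1]$ give the four rows of the table above. Increasing utilities include the overlap with the true top $j$ and, for lists, the discounted cumulative gain. For full rankings they also include the negatives of the Kendall and footrule distances to the rainbow. We write $\mu$ for the uniform distribution on $S_q$ and for its image on $\cV_K$.

\begin{definition}
Distributions $P,P'$ are \emph{$\epsilon$-close} if $e^{-\epsilon}P\le P'\le e^\epsilon P$. A mechanism $\cM$ assigns a distribution on $\cV_K$ to each dataset, and it is \emph{$\epsilon$-DP} if neighbors receive $\epsilon$-close distributions. A \emph{homogeneous boundary condition} specifies a distribution $m^\rho$ for each rainbow. It is \emph{valid} if $m^{f(d)}$ and $m^{f(d')}$ are $\epsilon$-close whenever $d\sim d'$. It is \emph{$\Lambda$-balanced} if $\mu/\Lambda\le m^\rho\le\Lambda\mu$ for all $\rho$. An \emph{extension} is a mechanism equal to $m^\rho$ on each $\partial B^\rho$.
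\end{definition}

\begin{definition}
A mechanism $\cM$ \emph{dominates} $\cM'$ if $\cM(d)(A)\ge\cM'(d)(A)$ for every dataset $d$ and every up-set $A$ of the rainbow $f(d)$. We let $\epsilon^*$ be the infimum of those $\epsilon'\ge\epsilon$ for which some $\epsilon'$-DP extension dominates every $\epsilon$-DP extension.
\end{definition}

Equivalently, $\cM$ does at least as well as $\cM'$ in expectation, at every dataset and for every increasing utility. For $K=\{1\}$ this is the dominance ordering of \cite{grdp}, and their theorem gives $\epsilon^*=\epsilon$.

\section{The Budget of a Dominant Mechanism}\label{sec:main}
Let $\sigma_\tau(s)=e^\tau s/(1-s+e^\tau s)$, the map that multiplies odds by $e^\tau$. For $0\le\tau\le1$,
\begin{equation}\label{eq:sigma}
\tfrac12\tau s(1-s)\le\sigma_\tau(s)-s\le2\tau s(1-s).
\end{equation}

\begin{definition}
A distribution $R$ is a \emph{$\tau$-lift} of $m$ if $R(A)\ge\sigma_\tau(m(A))$ for every up-set $A$. Its \emph{cost} is the least $\beta$ with $R\le e^\beta m$.
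\end{definition}

Fix a rainbow $\rho$ and an up-set $A$. Give each $d\in B^\rho$ the distribution proportional to $(e^{\epsilon t(d)}\one_A+\one_{A^c})m^\rho$, and give every other dataset $m^{f(d)}$. For a valid boundary condition this is an $\epsilon$-DP extension. Hence, if $\cM$ dominates all $\epsilon$-DP extensions, then
\begin{equation}\label{eq:nec}
\cM(d)\text{ is an $\epsilon t(d)$-lift of }m^{f(d)}\text{ for every }d.
\end{equation}

\begin{example}\label{eg}
Let $q=3$, $K=\{1,2\}$ and $n\ge1$, and take a dataset $d$ with $t(d)=1$. Use one distribution $m$ on all boundaries, with mass $\frac12-2\zeta$ on each of $213$ and $132$, and mass $\zeta$ on each other ranking. The up-sets $\{123,213\}$ and $\{123,132\}$ both have probability $\frac12-\zeta$. By \eqref{eq:nec}, a dominant mechanism outputs $123$ at $d$ with probability at least $2\sigma_\epsilon(\frac12-\zeta)-1$. As $\zeta\to0$, this tends to $\tanh(\epsilon/2)$ while $m(123)\to0$. Hence $\epsilon^*\to\infty$.
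\end{example}

For balanced boundary conditions, the format matters only through the number
\[
L=\sum_{a\in\ell(K)}(a+1),\qquad\text{where }\ \ell(i)=\lfloor\log_2\min\{i,q-i\}\rfloor .
\]
Each value in the set $\ell(K)$ is counted once. Thus $L=1+\lfloor\log_2k\rfloor$ for $K=\{k\}$ with $k\le q/2$, and $L=\Theta(\log^2(2k))$ for $K=[k]$.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$. For every format, every rainbow graph of depth $n\ge1$, and every valid $\Lambda$-balanced homogeneous boundary condition,
\[
c_\Lambda\le\frac{\epsilon^*}{\epsilon\,\big(\sqrt L+L\min\{1,n\epsilon\}\big)}\le C_\Lambda .
\]
\end{theorem}

The upper bound rests on the following result, which we prove in Section~\ref{sec:lifts}.

\begin{theorem}\label{thm:lift}
If $\mu/\Lambda\le m\le\Lambda\mu$, then for every $\tau>0$ there is a $\tau$-lift of $m$ with cost at most $C_\Lambda\tau(\sqrt L+L\min\{1,\tau\})$.
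\end{theorem}

Lifts for nearby values of $\tau$ need not be close to each other. To connect them, we add Laplace noise to the distance from the boundary, as in propose-test-release \cite{dl}, and then sample from the lift indexed by the noisy distance. Negative noisy distances are used to restore the boundary condition exactly.

\begin{lemma}\label{lem:line}
Let $\kappa\ge8$ and $T>0$. Suppose that $m$ has a $\tau$-lift of cost at most $\kappa\tau/8$ for each $0<\tau\le T+3/\kappa$. Then there are $t$-lifts $Q_t$ of $m$, for $0\le t\le T$, such that $Q_0=m$ and $Q_t\le e^{\kappa|t-t'|}Q_{t'}$.
\end{lemma}

\begin{proof}
Let $\lambda(s)=\frac\kappa2e^{-\kappa|s|}$. For $s>0$, let $P_s$ be the given lift with $\tau=(\lceil\kappa\min\{s,T\}\rceil+2)/\kappa$. Then
\[
\int_0^\infty\lambda(s)P_s\,ds\le\tfrac47e^{3/8}m\le m .
\]
So $2(m-\int_0^\infty\lambda(s)P_s\,ds)$ is a probability distribution, and we take it as $P_s$ for all $s\le0$. Set $Q_t=\int\lambda(s-t)P_s\,ds$. Then $Q_0=m$, and the ratio bound follows from the one for $\lambda$.

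Fix an up-set $A$, and put $w(s)=\sigma_s(m(A))$ and $g=w-w''/\kappa^2$. Integration by parts gives $\int\lambda(s-t)g(s)\,ds=w(t)$. Subtracting $e^{-\kappa t}(Q_0(A)-w(0))=0$ cancels the contribution of $s\le0$ and leaves
\[
Q_t(A)-w(t)=\int_0^\infty\big(\lambda(s-t)-e^{-\kappa t}\lambda(s)\big)\big(P_s(A)-g(s)\big)\,ds .
\]
The first factor is nonnegative. Since $|w''|\le w'$, for $0<s\le T$ we have
\[
P_s(A)\ge w(s+2/\kappa)\ge w(s)+w'(s)/\kappa\ge g(s).
\]
For $s\ge T$, the first factor is a multiple of $e^{-\kappa s}$ and $P_s=P_T$. This range also contributes a nonnegative amount, because $\int_T^\infty\kappa e^{-\kappa(s-T)}g(s)\,ds=w(T)+w'(T)/\kappa\le P_T(A)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $T=2n\epsilon$ and $\kappa=C_\Lambda(\sqrt L+L\min\{1,n\epsilon\})$ with $C_\Lambda$ large. Then $3L/\kappa\le\sqrt L$, so Theorem~\ref{thm:lift} gives the hypothesis of Lemma~\ref{lem:line} for each $m^\rho$. Let $\cM(d)=Q_{2\epsilon t(d)}$, using the family built for $f(d)$.

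This is a $2\kappa\epsilon$-DP extension. Indeed, $t(d)$ changes by at most one along an edge inside a region, and an edge between regions joins two boundary datasets. Under any $\epsilon$-DP extension, the odds of an event grow by at most $e^{2\epsilon}$ along an edge. An up-set $A$ therefore has probability at most $\sigma_{2\epsilon t(d)}(m^{f(d)}(A))\le\cM(d)(A)$ at $d$.
\end{proof}

\section{Constructing Lifts}\label{sec:lifts}
We first take $m=\mu$. We work on $S_q$ and identify up-sets with their preimages there, since passing to $\cV_K$ does not increase the cost. Put $D(i,j)=H(i,j)-ij/q$. We use two known facts.

\begin{itemize}
\item[(A)] Functions on $S_q$ that are increasing in the array $H$ are positively correlated under $\mu$ \cite[Theorem~1]{jll}.
\item[(B)] A hypergeometric variable $X$, such as $H(i,j)$, is distributed as a sum of independent Bernoulli variables \cite{vm}. Hence $\Var X\le\bE X$, $\bP[X\ge r]\le(e\,\bE X/r)^r$, and $\bE e^{\theta(X-\bE X)}\le e^{\theta^2\bE X}$ for $|\theta|\le1$. Also, $\bP[X\ge r]\ge\frac12$ for integers $r\le\bE X$ \cite{js}.
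\end{itemize}

Our constructions fail with small probability, but a lift must also work for up-sets far smaller than that probability, and for up-sets with very small complement. The next lemma repairs the failures. It splits a rare event into a part that no up-set sees much of and a part that no complement of an up-set sees much of.

\begin{lemma}\label{lem:split}
Let $\phi:S_q\to[0,1]$ satisfy $\mu(\phi)\le\eta^2$. There is a function $\psi$ with $0\le\psi\le\phi$ such that, for every up-set $A$,
\[
\mu((\phi-\psi)\one_A)\le\eta\mu(A)\qquad\text{and}\qquad\mu(\psi\one_{A^c})\le\eta\mu(A^c).
\]
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to satisfy each nonnegative combination of the constraints. Such a combination reads $\mu((\phi-\psi)g_++\psi g_-)\le\eta(\mu(g_+)+\mu(g_-))$, where $g_+\ge0$ is increasing and $g_-\ge0$ is decreasing. Take $\psi=\phi\one\{g_+>g_-\}$. By Cauchy--Schwarz and (A), the left side is
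\[
\mu(\phi\min\{g_+,g_-\})\le\sqrt{\mu(\phi^2)\,\mu(g_+g_-)}\le\eta\sqrt{\mu(g_+)\mu(g_-)}.\qedhere
\]
\end{proof}

\subsection{Far from the Boundary}

\begin{proposition}\label{prop:far}
For $\tau\ge1$, there is a $\tau$-lift of $\mu$ with cost at most $CL\tau$.
\end{proposition}

The idea is to draw about $e^\tau$ uniform permutations and output a random permutation that lies above all of them. We must show that there are many such permutations.

We cover $K\times[q-1]$ by cells. For $a\in\ell(K)$, put $I=2^a$, $I^+=\min\{2I,\lfloor q/2\rfloor\}$ and $J_b=\lfloor q/2^{b+1}\rfloor$. The \emph{regular cells} of scale $a$ are $[I:I^+]\times[J_b:J_{b-1}]$ for $1\le b\le a$, and the \emph{end cell} is $[I:I^+]\times[1:J_a]$. We also include their images under $i\mapsto q-i$, under $j\mapsto q-j$, and under both. This gives $4L$ cells.

\begin{lemma}\label{lem:cell}
There are weights $W_\Gamma>0$, with $\sum_\Gamma W_\Gamma\le CL$, such that for every cell $\Gamma$ and every $u\ge1$ some function $h=h_{\Gamma,u}$ satisfies
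\[
\mu(H\le h\text{ on }\Gamma)\ge1-Ce^{-u/2}\qquad\text{and}\qquad\mu(H\ge h\text{ on }\Gamma)\ge e^{-W_\Gamma u}.
\]
\end{lemma}

\begin{proof}
Reversing the slots, or the colors, reflects the array $H$, changes its sign, and adds a deterministic function. So it suffices to treat an unreflected cell $\Gamma=[I:I^+]\times[J:J^+]$, with $H$ replaced by $\varsigma H$ for either sign $\varsigma$. A regular cell has $J^+\le3J$, and an end cell has $I^+J^+\le q$. Put $z=IJ/q$, and let $c_0$ be a small absolute constant.

\textbf{Step 1: regular cells with $u\le c_0z$.}
Let $M(i,j)=q^2D(i,j)/((q-i)(q-j))$. This is a martingale in $i$ when slots are revealed in order, and a martingale in $j$ when the positions of colors are revealed in order. Moreover $|D|\le|M|\le4|D|$ on $\Gamma$. Take $\theta=\sqrt{u/z}\le\frac14$. Apply Doob's $L^2$ inequality first to the submartingale $\max_je^{\theta|M(i,j)|/2}$, and then in $j$. With (B), this gives
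\[
\bE\max_\Gamma e^{\theta|D|}\le16\,\bE e^{4\theta|D(I^+,J^+)|}\le32e^{96u}.
\]
So $\max_\Gamma|D|\le101\sqrt{zu}$ except with probability $32e^{-5u}\le\frac14$. The function $h=\varsigma ij/q+101\sqrt{zu}$ therefore satisfies the first claim.

For the second claim, let $X_1=[I]$, $X_2=[I^++1:q]$, $Y_1=[J]$ and $Y_2=[J^++1:q]$. The counts $T_{xy}=|\pi(X_x)\cap Y_y|$ have means $z_{xy}\ge z$, and $z_{11}z_{22}=z_{12}z_{21}$. Let $G_0$ be the event that $\max_\Gamma|D|\le101\sqrt{zu}$ and $|T_{xy}-z_{xy}|\le4\sqrt{z_{xy}}$ for all $x,y$. By Chebyshev's inequality, $\mu(G_0)\ge\frac12$.

For $\varsigma=1$, a \emph{switch} exchanges the colors of a slot counted by $T_{12}$ and a slot counted by $T_{21}$. For $\varsigma=-1$, a switch is the inverse operation. It raises $\varsigma H$ by one on all of $\Gamma$. Let $G_l$ be the set reached from $G_0$ by $l$ switches, and let $r=\lceil202\sqrt{zu}\rceil$. Then $\varsigma H\ge h$ on $\Gamma$ throughout $G_r$.

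On $G_0,\dots,G_r$ we have $|T_{xy}/z_{xy}-1|\le C\theta\le\frac12$. Counting the switches between $G_l$ and $G_{l+1}$ from both ends gives $(1+C\theta)^2|G_{l+1}|\ge(1-C\theta)^2|G_l|$. Hence $\mu(G_r)\ge\frac12e^{-C\theta r}\ge e^{-Cu}$.

In all remaining cases, $I^+J^+/q\le Cu$.

\textbf{Step 2: the remaining cases with $\varsigma=-1$.}
Take $h=0$. It suffices to show that $\mu(H(i,j)=0)=\binom{q-j}i/\binom qi\ge e^{-Cij/q}$ for $i,j\le q/2$. If $i\le q/4$, the probability is at least $(1-\frac{4j}{3q})^i$. The case $j\le q/4$ is symmetric. Otherwise, it is at least $2^{-q}\ge2^{-16ij/q}$.

\textbf{Step 3: the remaining cases with $\varsigma=1$.}
We first note that, for $1\le r\le\min\{i,j\}$,
\begin{equation}\label{eq:tail}
\mu(H(i,j)\ge r)\ge\tfrac12\min\{1,\,ij/(2erq)\}^r .
\end{equation}
Indeed, for $j^*=\lceil rq/i\rceil\le q$, (B) gives $\mu(H(i,j^*)\ge r)\ge\frac12$. On this event, a random $r$-subset of $\pi([i])\cap[j^*]$ is a uniform $r$-subset of $[j^*]$. If $j<j^*$, it lies in $[j]$ with probability $\binom jr/\binom{j^*}r\ge(j/(ej^*))^r$.

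Let $r(j)$ be the largest integer $r$ with $\mu(H(I^+,j)\ge r)\ge e^{-u}$. It is nondecreasing in $j$, and (B) gives $r(j)\le\min\{2I,j,Cu\}$ for $j\le J^+$. For an end cell, split the range of $j$ into maximal intervals on which $\lfloor\log_2r(j)\rfloor$ is constant, treating $r(j)=0$ as one class. There are at most $\min\{a+3,Cu\}$ intervals. For a regular cell, keep the whole range as one interval.

On an interval $[j':j'']$, put $r=r(j'')$ and $h(i,j)=\min\{i,j,r\}$. Then $H\le h$ there unless $H(I^+,j'')>r$, which has probability less than $e^{-u}$. A union bound gives the first claim.

For the second claim, we may assume $r\ge1$. Put $x=Ij'/(rq)$. By (B), a regular cell has $e^{-u}\le(6ex)^r$. An end cell has $e^{-u}\le(4ex)^{r(j')}$, with $r/2\le r(j')\le r$. In both cases $\min\{1,x\}^r\ge e^{-Cu}$. By \eqref{eq:tail}, the event
\[
H(\max\{I,r\},\max\{j',r\})\ge r
\]
has probability at least $e^{-Cu}$. If $r\le\max\{I,j'\}$, this event implies $H(i,j)\ge\min\{i,j,r\}$ for all $i\ge I$ and $j\ge j'$. Otherwise it says that $\pi([r])=[r]$, and we also require $\pi$ to fix $[r]$ pointwise. This gives the same conclusion at the price of a factor $1/r!\ge e^{-C(a+1)u}$.

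The last case needs $I<r\le2I$ and $j'<r\le j''$. For each $a$, it therefore occurs in at most two intervals of the end cell. It can occur only in those regular cells for which $(J_b,J_{b-1}]$ meets $(I,2I]$, and there are at most two of these. We combine the intervals of a cell using (A). Thus weight $C(a+1)$ suffices for the end cell and these two regular cells, and weight $C$ suffices for the others.
\end{proof}

\begin{lemma}\label{lem:join}
Let $\pi_1,\dots,\pi_N$ be independent and uniform, with $N\ge2$, and let $U=\{\pi:\pi\succeq\pi_l\text{ for all }l\}$. Then $\mu(U)\ge N^{-CL}$ with probability at least $1-N^{-4}$.
\end{lemma}

\begin{proof}
Let $\xi_\Gamma$ be the least integer $u\ge1$ such that $H_{\pi_l}\le h_{\Gamma,u}$ on $\Gamma$ for all $l$. Then $\bP[\xi_\Gamma>u]\le CNe^{-u/2}$, so $\bE e^{\xi_\Gamma/4}\le CN$. By (A), $\mu(U)\ge\exp(-\sum_\Gamma W_\Gamma\xi_\Gamma)$. With $W=\sum_\Gamma W_\Gamma$, convexity of the exponential gives $\bE[\mu(U)^{-1/(4W)}]\le CN$. Markov's inequality finishes the proof.
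\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:far}]
Take $N=\lceil4e^\tau\rceil$, and let $G$ be the event in Lemma~\ref{lem:join}. Apply Lemma~\ref{lem:split} to $\phi(\pi)=\bP[G^c\mid\pi_1=\pi]$ with $\eta=N^{-2}$. Define the measure
\[
\widetilde R=\bE[\one_G\,\mu(\cdot\mid U)]+N\psi\mu .
\]
Its mass is at least $\frac12$, and $\widetilde R\le(N^{CL}+N)\mu$. So its normalization has cost at most $CL\tau$.

Let $A$ be an up-set with $s=\mu(A)\in(0,1)$, and put $p=1-(1-s)^N\ge s$. If some $\pi_l$ lies in $A$, then $U\subseteq A$. Therefore
\begin{align*}
\widetilde R(A)&\ge p-N\mu(\phi\one_A)+N\mu(\psi\one_A)\ge p-s/N\ge p/2,\\
\widetilde R(A^c)&\le(1-p)+(1-s)/N .
\end{align*}
Bernoulli's inequality gives $p/(1-p)\ge Ns/(1-s)$. Hence $\widetilde R(A)/\widetilde R(A^c)\ge\frac N4\cdot\frac s{1-s}$, as required.
\end{proof}

\subsection{Close to the Boundary}

\begin{proposition}\label{prop:near}
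For $0<t\le1$, there is a distribution $R\le e^{C(t\sqrt L+t^2L)}\mu$ such that $R(A)\ge\mu(A)+ct\,\mu(A)\mu(A^c)$ for every up-set $A$.
\end{proposition}

We cut $S_q$ into random Boolean cubes. In each cube, we group coordinates into $O(L)$ blocks and offset the fluctuations of a block by a small bias on other, more valuable coordinates.

Fix an absolute constant $c_1>0$. A \emph{unit} in a finite set $E$ is a pair $(F,P)$ of disjoint subsets of one of two kinds: either $P\ne\emptyset$ and $|P|\ge c_1|F|$, or $(F,P)=(\{e\},\emptyset)$. The second kind is called a \emph{singleton}. Given pairwise disjoint units, a set $A\subseteq\{0,1\}^E$ is \emph{admissible} if it is closed under changing a $0$ to a $1$ and, for each unit, under moving a $1$ from $F$ to a vacant coordinate of $P$.

\begin{lemma}\label{lem:cube}
Let $\nu$ be uniform on $\{0,1\}^E$, and let $N\ge1$ be an integer. Fix at most $N$ disjoint units, and let $W$ be the union of their sets $F$. For $0<t\le1$, there is a distribution $R\le e^{C(t\sqrt N+t^2N)}\nu$ such that every admissible $A$ satisfies
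\[
R(A)\ge\nu(A)+ct\,\bE_\nu\Var_W\one_A .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: one unit.}
For a singleton, put $h=2x_e-1$. For any other unit, put $h=\sgn(X-p/2)$, where $p=|P|$ and $X=\sum_{e\in P}x_e$. We claim that, with all coordinates outside the unit fixed,
\begin{equation}\label{eq:unit}
\bE[h\one_A]\ge c\,\bE\Var_F\one_A .
\end{equation}
This is immediate for a singleton.

Otherwise, fix a maximal chain $z_0<\dots<z_p$ in $\{0,1\}^P$. Let $A_s=\{y\in\{0,1\}^F:(z_s,y)\in A\}$, and let $\alpha_s$ be its measure. Put $o=\lfloor p/2\rfloor$ and $r=\lceil\sqrt p/2\rceil$, so that $o+r\le p$. By admissibility, $A_{o+r}$ contains every point within Hamming distance $r$ of $A_o$. Put $\delta=\alpha_{o+r}-\alpha_o$. The Poincar\'e inequality on $\{0,1\}^F$, applied to $\max\{0,1-\operatorname{dist}(\cdot,A_o)/r\}$, gives
\[
\alpha_o(1-\alpha_o-\delta)\le|F|\delta/(2r^2).
\]
Thus $\alpha_o(1-\alpha_o)\le C\delta$. Since $\bP[X\ge o+r]\ge c$ and $\alpha_s$ is nondecreasing,
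\[
\bE[\alpha_X(1-\alpha_X)]\le C\delta+\bE|\alpha_X-\alpha_o|\le C\,\bE|\alpha_X-\alpha_o|=C\,\bE[h\alpha_X].
\]
Averaging over the chain proves \eqref{eq:unit}.

\textbf{Step 2: hidden signs.}
Add empty units with $h=0$ until there are $2M$ units, where $M=16N$. Draw independent uniform signs $\omega_u$, one for each unit. Given $\omega$, draw $x$ with density $\prod_u(1+\omega_uh_u/2)$. The marginal law of $x$ is $\nu$. Let $S$ be the number of plus signs, and put
\[
\beta=\bP[x\in A\mid\omega,x_{E\setminus W}],\qquad a_k=\bE[\beta\mid S=k],\qquad V_k=\bE[\beta(1-\beta)\mid S=k].
\]
We record three estimates.

First, $\beta$ is increasing in $\omega$ and in $x_{E\setminus W}$. By Harris's inequality, the law of $x$ is stochastically increasing in $\omega$. Both maps $\beta\mapsto\beta\pm\beta(1-\beta)$ are increasing, so
\begin{equation}\label{eq:lip}
|V_l-V_k|\le a_l-a_k\qquad\text{for }k\le l.
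\end{equation}

Second, given $x_{E\setminus W}$, the signs reveal about $x_W$ only independent $\frac12$-correlated copies of the singleton coordinates. By the Fourier expansion, these explain at most a quarter of the variance of any function of $x_W$. Hence
\begin{equation}\label{eq:noise}
\bE V_S\ge\tfrac34\,\bE_\nu\Var_W\one_A .
\end{equation}

Third, let $\Delta_u$ be the increase in $\bP[x\in A\mid\omega]$ when $\omega_u$ changes from minus to plus. Writing $\omega_{-u}$ for the other signs, \eqref{eq:unit} gives
\[
\Delta_u=\bE[h_u\one_A\mid\omega_{-u}]\ge c\,\bE[\Var_{F_u}\one_A\mid\omega_{-u}]\ge\tfrac23c\,\bE[\Var_{F_u}\one_A\mid\omega].
\]
Biasing a singleton only lowers its variance, so the Efron--Stein inequality gives $\sum_u\Delta_u\ge c\,\bE[\beta(1-\beta)\mid\omega]$. Also $\bE[\sum_u\Delta_u\mid S=k]=(2M-k)(a_{k+1}-a_k)+k(a_k-a_{k-1})$. Therefore
\begin{equation}\label{eq:slope}
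a_{k+1}-a_{k-1}\ge cV_k/M\qquad\text{for }0<k<2M.
\end{equation}

\textbf{Step 3: reweighting.}
Let $j$ be an integer with $\sqrt M\le j\le M/2$. Put $G=\bE|a_S-a_M|$ and $G'=a_{M+j}-a_M$. By \eqref{eq:lip}, $V_k\ge\bE V_S-G-G'$ for $M<k<M+j$. Summing \eqref{eq:slope} over these $k$ and rearranging gives
\[
G+G'\ge c\,(j/M)\,\bE V_S .
\]
Conditioning on $S\ge M+j$ raises the probability of $A$ by at least $G'-G$. Reweighting by $1+\sgn(S-M)$ raises it by $G$. Mixing these two laws with weights $\frac13$ and $\frac23$ raises it by at least $(G+G')/3$. The density of the mixture is at most $\max\{2,1/\bP[S\ge M+j]\}\le e^{Cj^2/M}$, by the usual lower bound on binomial tails. The mixture does not depend on $A$.

For $t\ge t_0=2/\sqrt M$, take $j=\lceil tM/2\rceil$ and use \eqref{eq:noise}. For $t<t_0$, use the distribution for $t_0$ with probability $t/t_0$, and use $\nu$ otherwise.
\end{proof}

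We now define the cubes. Draw $\pi\sim\mu$ and, independently, a uniform matching of the slots with $\lfloor q/2\rfloor$ edges. Record each edge as $e=(r,r';s,s')$, where $r<r'$ are its slots and $s<s'$ are the two colors they hold. Let $\cC$ be the set of these records. Put $x_e=1$ if $\pi(r)=s$, and $x_e=0$ otherwise. Given $\cC$, the vector $x$ is uniform on $\{0,1\}^{\cC}$ and determines $\pi$. Moreover,
\begin{equation}\label{eq:rect}
H_\pi=H_{\cC}+\sum_{e\in\cC}x_e\one_{Z_e},\qquad Z_e=[r:r'-1]\times[s:s'-1],
\end{equation}
where $H_{\cC}$ depends only on $\cC$.

Consider the square of side $\lfloor4q/5\rfloor$ at each of the four corners $\alpha$ of $[q]^2$. Let $E_\alpha$ be the set of edges for which $\{r,r'\}\times\{s,s'\}$ lies in that square.

\begin{lemma}\label{lem:gap}
If $q$ exceeds an absolute constant, then $\sum_\alpha\bE\Var_{E_\alpha}g\ge c\Var_\mu g$ for every function $g$ on $S_q$.
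\end{lemma}

\begin{proof}
\textbf{Step 1: reduction to the corners.}
Consider a uniform bijection between two sets of size $p\ge3$, and two disjoint subsets of its domain of size $b=\lfloor p/3\rfloor$. Their images form a random edge of the Kneser graph, whose nontrivial normalized eigenvalues have modulus at most $b/(p-b)\le\frac12$ \cite{lovasz}. Given the two images, the two restrictions are independent and uniform. So the conditional expectations $\Pi_1,\Pi_2$ given these restrictions satisfy $\|\Pi_1\Pi_2\|\le\frac12$ on mean-zero functions. Hence $\|\Pi_1+\Pi_2\|\le\frac32$ there, that is,
\[
\Var g\le2\big(\|g-\Pi_1g\|^2+\|g-\Pi_2g\|^2\big).
\]
Apply this to the first and last thirds of the slots. Then apply it conditionally to the inverse of the remaining bijection, using the best and worst thirds of the remaining colors. We get four $\sigma$-fields $\mathcal G_\alpha$ with $\Var g\le4\sum_\alpha\bE\Var(g\mid\mathcal G_\alpha)$. Given $\mathcal G_\alpha$, what remains random is a uniform bijection between $p\ge4q/9$ free slots and $p$ free colors. For large $q$, these lie in the square at corner $\alpha$.

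\textbf{Step 2: random matchings.}
Take a uniform matching with $l\ge1$ edges on $p\ge4$ slots. We show that independent random swaps along its edges capture, on average, at least a fraction $1/(6+p/l)$ of the variance of any function on $S_p$.

For a pair $e$ of slots with transposition $\gamma_e$, let $\Pi_e=(1-\gamma_e)/2$. Let $X$ be the sum of these commuting projections over the matching. The captured variance is the quadratic form of the projection onto the range of $X$. The average of that projection over matchings is central. So it suffices to bound its normalized trace $\tr$ in each nontrivial irreducible representation.

In such a representation, $\theta=\tr\Pi_e\ge1/(p-1)$, because the character ratio of a transposition is at most $(p-3)/(p-1)$ \cite{ds}. The average of $\Pi_e$ over all pairs is the scalar $\theta$. Also $\tr(\Pi_e\Pi_{e'})\ge0$ always, and two independent uniform pairs are disjoint with probability at least $\frac16$. Hence $\tr(\Pi_e\Pi_{e'})\le6\theta^2$ for disjoint $e,e'$. By Cauchy--Schwarz, the projection onto the range of $X$ has normalized trace at least
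\[
\frac{(\tr X)^2}{\tr X^2}\ge\frac{l^2\theta^2}{l\theta+6l^2\theta^2}\ge\frac1{6+p/l}.
\]

\textbf{Step 3: conclusion.}
Given $\mathcal G_\alpha$, let $l$ be the number of edges of our matching that join two free slots. Its mean is at least $cq$ and $l\le q$, so $l\ge cq/2$ with probability at least $c/2$. By Step 2, swaps along these edges capture on average a constant fraction of $\Var(g\mid\mathcal G_\alpha)$. These edges belong to $E_\alpha$, so each orbit of the swaps lies in one subcube spanned by $E_\alpha$. The law of total variance gives $\bE\Var_{E_\alpha}g\ge c\,\bE\Var(g\mid\mathcal G_\alpha)$.
\end{proof}

\begin{lemma}\label{lem:units}
Let $q$ exceed an absolute constant, and let $c_1$ be small enough. For each corner $\alpha$, one can choose disjoint units in $\cC$, depending only on $\cC$, whose expected number is at most $CL$ and which have the following property. Every up-set $A$ is admissible on the cube and satisfies $\Var_W\one_A=\Var_{E_\alpha}\one_A$.
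\end{lemma}

\begin{proof}
Call $e\in E_\alpha$ \emph{relevant} if $[r:r'-1]$ meets $K$. By \eqref{eq:rect}, it suffices that $W$ be the set of relevant edges and that each unit satisfy
\begin{equation}\label{eq:contain}
Z_e\cap(K\times[q])\subseteq Z_{e'}\qquad\text{for all }e\in F,\ e'\in P.
\end{equation}
These conditions are unchanged by reflecting the slots (together with $K$) or the colors, and so is $L$. We may therefore assume that $E_\alpha$ consists of the edges with $r',s'\le4q/5$.

The \emph{scale} of a relevant edge is $a=\lfloor\log_2i\rfloor$, where $i$ is the least element of $K\cap[r:r'-1]$. Since $i<4q/5$, we have $\ell(i)\le a\le\ell(i)+2$. Hence the sum of $a+1$ over all possible scales is at most $CL$. For each possible scale $a$ and each $0\le b\le a-3$, define
\begin{align*}
F_{ab}&=\{\text{relevant edges of scale $a$ with }q2^{-b-1}<s\le q2^{-b}\},\\
P_{ab}&=\{\text{edges with }2^{a-1}<r\le2^a,\ \ q2^{-b-2}<s\le q2^{-b-1},\ \ r',s'>4q/5\}.
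\end{align*}
All these sets are disjoint, and each pair $(F_{ab},P_{ab})$ satisfies \eqref{eq:contain}.

A given record belongs to $\cC$ with probability $p_1=\lfloor q/2\rfloor/\binom q2^2$. Two distinct records both belong to it with probability at most $(1+C/q)p_1^2$. So the number of edges in any fixed family of records has variance at most $C$ times its mean. Counting records gives $\bE|F_{ab}|\le C_22^{a-b}$ and $\bE|P_{ab}|\ge c_22^{a-b}$, for absolute constants $C_2,c_2$.

Declare $(F_{ab},P_{ab})$ a unit if $|F_{ab}|\le2C_22^{a-b}$ and $|P_{ab}|\ge\frac12c_22^{a-b}$. Make every other relevant edge a singleton. By the variance bound, the expected number of singletons from $F_{ab}$ is at most
\[
\bE\big[|F_{ab}|\,\one\{|F_{ab}|>2C_22^{a-b}\}\big]+2C_22^{a-b}\,\bP\big[|P_{ab}|<\tfrac12c_22^{a-b}\big]\le C.
\]
An edge of scale $a$ that lies in no $F_{ab}$ has $r<2^{a+1}$ and $s\le q2^{2-a}$. The expected number of such edges is also at most $C$. So scale $a$ contributes at most $C(a+1)$ units in expectation.
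\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:near}]
For bounded $q$, output the identity with probability $t$ and a uniform permutation otherwise. Now let $q$ be large, and let $\eta$ be a small absolute constant. Call $\cC$ \emph{bad} if some corner has more than $N=\lceil CL/\eta^2\rceil$ units. By Markov's inequality, we can ensure that this has probability at most $\eta^2$.

Define $R_1$ as follows. Draw $\cC$ and a uniform corner. If $\cC$ is bad, sample uniformly from its cube. Otherwise, sample from the distribution of Lemma~\ref{lem:cube}. Then $R_1\le e^{C(t\sqrt N+t^2N)}\mu$. Let $A$ be an up-set with $s=\mu(A)$. Lemmas~\ref{lem:cube}--\ref{lem:units} give
\[
R_1(A)-s\ge\gamma\big(c_3s(1-s)-\Delta\big),\qquad\Delta=\bE[\one_{\rm bad}\Var(\one_A\mid\cC)],
\]
where $\gamma=ct\le\frac12$ and $c_3>0$ does not depend on $\eta$.

To cancel $\Delta$, put $\phi(\pi)=\bP[\text{bad}\mid\pi]$, and note that $\Delta\le\min\{\mu(\phi\one_A),\mu(\phi\one_{A^c})\}$. Take $\psi$ from Lemma~\ref{lem:split} and put $v=2\psi-\phi$, so that $|v|\le1$. Then $\mu(v\one_A)\ge\Delta-2\eta s$ and $\mu(v\one_{A^c})\le2\eta(1-s)-\Delta$. The distribution $R_2=(1+\gamma(v-\mu(v)))\mu$ therefore satisfies
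\[
R_2(A)-s=\gamma\big((1-s)\mu(v\one_A)-s\,\mu(v\one_{A^c})\big)\ge\gamma\big(\Delta-4\eta s(1-s)\big).
\]
Take $\eta=c_3/8$ and $R=(R_1+R_2)/2$.
\end{proof}

\subsection{Balanced Boundary Conditions}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Let $c\le1$ be the constant in Proposition~\ref{prop:near}, and put $\tau_0=c/(2\Lambda^3)$. For $\tau\le\tau_0$, take $R$ from that proposition with $t=\tau/\tau_0$, and set $R'=m+(R-\mu)/\Lambda$. Since $m\ge\mu/\Lambda$, this is a distribution, and its cost relative to $m$ is at most that of $R$ relative to $\mu$. For an up-set $A$, we have $R'(A)-m(A)\ge2\tau\,m(A)m(A^c)$. So $R'$ is a $\tau$-lift by \eqref{eq:sigma}.

For $\tau>\tau_0$, note that odds under $m$ are at most $\Lambda^2$ times odds under $\mu$. The $(\tau+1+2\log\Lambda)$-lift of $\mu$ from Proposition~\ref{prop:far} is thus a $\tau$-lift of $m$, with cost at most $C_\Lambda L\tau$.
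\end{proof}

\section{The Matching Lower Bound}\label{sec:lower}
A dominant mechanism must raise about $L$ weakly correlated counts $H(i,j)$ at the same time, whereas a competitor can concentrate on one of them.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\cM$ be an $\epsilon'$-DP extension that dominates every $\epsilon$-DP extension. Choose $d$ with $t(d)=\min\{n,\lfloor1/\epsilon\rfloor\}$. Put $Q=\cM(d)$, $m=m^{f(d)}$, $\tau=\epsilon t(d)$ and $\beta=\epsilon't(d)$. Then $Q$ is $\beta$-close to $m$, and it is a $\tau$-lift by \eqref{eq:nec}. Since $\frac12\min\{1,n\epsilon\}\le\tau\le1$, it suffices to prove
\begin{equation}\label{eq:goal}
\tau\sqrt L+\tau^2L\le C_\Lambda\beta .
\end{equation}

\textbf{Step 1: a test statistic.}
Reversing both slots and colors preserves the order. So we may assume that the scales $a=\ell(i)$ of those $i\in K$ with $i\le q/2$ contribute at least $L/2$ to $L$. Choose one such $i_a$ for each of these scales, and put
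\[
\cP=\{(i_a,J_b):0\le b\le a/2\},\qquad p=|\cP|\ge L/4,\qquad F=\sum_{(i,j)\in\cP}\frac{D(i,j)}{\sqrt{ij/q}} .
\]
Here $i_aJ_b/q\ge2^{a-b-2}\ge\frac14$. For $(i,j)\in\cP$, the variance $v$ of $H(i,j)$ under $\mu$ is at least $ij/(4q)$. By (B), $\mu(D^4)\le3v^2+v\le Cv^2$, and so $\mu(|D|)\ge c\sqrt{ij/q}$ by H\"older's inequality. Applying \eqref{eq:sigma} to the up-sets $\{H(i,j)\ge r\}$ gives, at this pair $(i,j)$,
\[
Q(H)-m(H)\ge\frac\tau{2\Lambda^2}\sum_r\mu(H\ge r)\,\mu(H<r)\ge\frac\tau{4\Lambda^2}\,\mu(|D|).
\]
Summing over $\cP$, we get $Q(F)-m(F)\ge c_\Lambda\tau p$.

\textbf{Step 2: concentration.}
The statistic $F$ is the centered version of $\sum_rg_r(\pi(r))$, where $g_r(s)$ is the sum of $\sqrt{q/(ij)}$ over those $(i,j)\in\cP$ with $i\ge r$ and $j\ge s$. Each $g_r$ is nonincreasing, and it is bounded by $\sum_a\sum_{b\le a/2}2^{1-(a-b)/2}\le C$. Since $i_a$ and $J_b$ lie within a factor two of geometric sequences,
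\[
\frac1q\sum_{r,s}g_r(s)^2=\sum_{(i,j),(i',j')\in\cP}\frac{\min\{i,i'\}\min\{j,j'\}}{\sqrt{ii'jj'}}\le Cp .
\]
The entries of a uniform permutation are negatively associated \cite{jp}, so $\bE\prod_re^{\lambda g_r(\pi(r))}\le\prod_r\bE e^{\lambda g_r(\pi(r))}$ for $\lambda\ge0$. Hence $\mu(e^{\lambda F})\le e^{C\lambda^2p}$ for $0\le\lambda\le1$. As $\mu(F)=0$, the choice $\lambda=p^{-1/2}$ also gives $m(|F|)\le\Lambda\mu(|F|)\le C_\Lambda\sqrt p$.

\textbf{Step 3: comparison.}
If $\beta\le1$, then $Q(F)-m(F)\le(e^\beta-1)\,m(|F|)\le C_\Lambda\beta\sqrt p$. If $1<\beta\le p$, Jensen's inequality gives $\lambda Q(F)\le\beta+\log\Lambda+C\lambda^2p$. Taking $\lambda=\sqrt{\beta/p}$ yields $Q(F)-m(F)\le C_\Lambda\sqrt{\beta p}$. In both cases Step 1 gives $\tau\sqrt p\le C_\Lambda\min\{\beta,\sqrt\beta\}$, which implies \eqref{eq:goal}. If $\beta>p$, then \eqref{eq:goal} holds because $\tau\le1$.
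\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Simple utilities are already the hardest}
The upper bound covers every increasing utility. The lower bound uses only the events that at least $r$ of the best $j$ colors appear in the first $i$ slots. Up to constants, matching all competitors on these events costs as much as matching them on every increasing utility.

\subsection{Boundary conditions}
The uniform boundary condition is valid on every rainbow graph and for every $\epsilon$. Balance can also be forced by symmetry. Suppose that all rainbows occur, that any two regions are joined by a chain of at most $r$ adjacencies, and that a valid boundary condition commutes with relabeling the colors. Then the distributions $m^\rho$ average to $\mu$ and are pairwise $r\epsilon$-close, so they are $e^{r\epsilon}$-balanced.

\subsection{Approximate differential privacy}
Theorem~\ref{thm:main} does not carry over to $(\epsilon,\delta)$-DP competitors. Take full rankings, the uniform boundary condition, and $0<\delta<1$. If the rankings below $\pi$, including $\pi$, have total probability at most $\delta$, then a $(0,\delta)$-DP extension can remove all of them at distance one. A dominant mechanism must then never output $\pi$ there. By the bound of \cite{cm} and Markov's inequality, its support has measure at most $e^{-c\log^2q}/\delta$ for large $q$. If it is $(\epsilon',\frac12)$-DP, it follows that $\epsilon'\ge c\log^2q-\log(2/\delta)$, however small $\epsilon$ is.

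\subsection{Further directions}
Our upper bound is an existence result. Lemma~\ref{lem:split} uses the minimax theorem, and we do not know how to sample from the mechanism in time polynomial in $q$. We also have not determined $\epsilon^*$ for structured boundary conditions far from uniform, such as Mallows or Plackett--Luce distributions.

\begin{thebibliography}{99}
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{grs} A. Ghosh, T. Roughgarden, and M. Sundararajan, ``Universally utility-maximizing privacy mechanisms,'' in \emph{STOC}, 2009.
\bibitem{bn} H. Brenner and K. Nissim, ``Impossibility of differentially private universally optimal mechanisms,'' arXiv:1008.0256, 2010.
\bibitem{binary} R. G. L. D'Oliveira, M. M\'edard, and P. Sadeghi, ``Differential privacy for binary functions via randomized graph colorings,'' arXiv:2102.05172, 2021.
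\bibitem{rainbow} Z. Zhou, O. G\"unl\"u, R. G. L. D'Oliveira, M. M\'edard, P. Sadeghi, and R. F. Schaefer, ``Rainbow differential privacy,'' arXiv:2202.03974, 2022.
\bibitem{grdp} Y. Gu, Z. Zhou, O. G\"unl\"u, R. G. L. D'Oliveira, P. Sadeghi, M. M\'edard, and R. F. Schaefer, ``Generalized rainbow differential privacy,'' arXiv:2309.05871, 2023.
\bibitem{bu} M. Bafna and J. Ullman, ``The price of selection in differential privacy,'' arXiv:1702.02970, 2017.
\bibitem{joint} J. Gillenwater, M. Joseph, A. Mu\~noz Medina, and M. Ribero, ``A joint exponential mechanism for differentially private top-$k$,'' arXiv:2201.12333, 2022.
\bibitem{agkm} D. Alabi, B. Ghazi, R. Kumar, and P. Manurangsi, ``Private rank aggregation in central and local models,'' arXiv:2112.14652, 2021.
\bibitem{ccw} T. T. Cai, A. Chakraborty, and Y. Wang, ``Optimal differentially private ranking from pairwise comparisons,'' arXiv:2507.09388, 2025.
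\bibitem{cm} N. Christo and M. Michelen, ``Comparability of random permutations in the strong Bruhat order,'' arXiv:2602.16625, 2026.
\bibitem{dl} C. Dwork and J. Lei, ``Differential privacy and robust statistics,'' in \emph{STOC}, 2009.
\bibitem{jll} J. R. Johnson, I. Leader, and E. Long, ``Correlation for permutations,'' arXiv:1909.03770, 2019.
\bibitem{vm} V. A. Vatutin and V. G. Mikhailov, ``Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles,'' \emph{Theory Probab. Appl.}, vol.~27, 1982.
\bibitem{js} K. Jogdeo and S. M. Samuels, ``Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation,'' \emph{Ann. Math. Statist.}, vol.~39, 1968.
\bibitem{lovasz} L. Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{ds} P. Diaconis and M. Shahshahani, ``Generating a random permutation with random transpositions,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~57, 1981.
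\bibitem{jp} K. Joag-Dev and F. Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, vol.~11, 1983.
\end{thebibliography}

\end{document}
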